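# Topping Up with Many Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Watt (2026) show that a planner who redistributes one good in kind loses nothing by letting recipients top up in a private market, provided that redistributive priority rises with demand. This paper asks whether the same is true of a program covering several goods. Preferences are quasilinear and additively separable, with one privately known taste per good. Consider priorities that rise with every taste, vary sufficiently slowly, and are on average no larger than the cost of public funds. Topping up is harmless for all such priorities, in every market, if and only if tastes are affiliated. Under affiliation it is also harmless for stronger increasing priorities, as long as the optimum without topping up is interior and has neither bunching nor a free option. Some qualification of this kind is unavoidable. For every smooth positive taste density, there are a market and increasing priorities under which topping up strictly lowers welfare. With two goods, arbitrarily weak negative dependence between tastes can, in a suitable market, make topping up destroy almost all gains from redistribution.

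*JEL classification:* D47, D82, H21, H42

*Keywords:* in-kind redistribution, topping up, multidimensional screening, affiliation, bunching

## 1 Introduction

In-kind programs often cover more than one good. A disability program may pay for personal care, equipment, and transport under a single schedule. Its designer must decide whether recipients may buy more of these goods privately. A ban on such *topping up* is costly to enforce, so it matters when a ban has no screening value.

For one good, Kang and Watt (2026, Corollary 2) give a simple answer. If redistributive priority rises with demand, the optimal mechanisms with and without topping up coincide. Their result needs no condition on the shape of the taste distribution or the strength of priorities. Disability care is their leading example.

This paper keeps their model, except that consumers have a separate taste for each of several goods. It asks three questions. If priority rises with every taste, when is topping up still harmless? Does any taste distribution restore the unconditional one-good result? And how much can be lost?

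The first main result answers the first question for *mild* priorities. These are welfare weights that vary slowly across consumers and whose mean does not exceed the cost of public funds. Topping up is harmless for all sufficiently mild increasing priorities, in every market, if and only if tastes are affiliated. The equality of mechanisms is exact. Affiliation cannot be weakened: if it fails near even one point, there is a market in which topping up is costly under arbitrarily mild priorities.

The second main result shows that affiliation remains sufficient for stronger priorities whenever the optimum without topping up is regular, meaning interior, without bunching, and without a free option.

The third main result answers the second question in the negative. With two or more goods, every distribution admits a market and strictly increasing priorities under which topping up strictly lowers welfare. This includes independent and affiliated distributions. The cause is bunching, which is innocuous with one good. With several, pooling consumers in one good can lead the planner to hold some of them below their market consumption of another.

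Finally, the loss can be large. With two goods and arbitrarily weak negative dependence, there are markets in which topping up removes almost the entire gain from intervention.

### 1.1 Related Literature

Screening through in-kind transfers goes back to Nichols and Zeckhauser (1982), and Blomquist and Christiansen (1998) compare topping up with opting out. The model used here and its one-good analysis are due to Kang and Watt (2024, 2026).

Whether topping up is harmless is a question about the *pointwise sign* of optimal distortions in multidimensional screening. The closest work I know concerns the taxation of couples. Kleven, Kreiner, and Saez (2007) sign the cross-derivative of the optimal tax under separability assumptions and identify cases without bunching. Golosov and Krasikov (2023) characterize conditional averages of optimal tax rates under dependence. They trace the validity of the first-order approach to the absence of participation constraints, which generate bunching in Armstrong (1996) and Rochet and Choné (1998). Boerma, Tsyvinski, and Zimin (2022) derive optimality conditions that allow bunching. Here participation constraints are present, and I obtain a necessary and sufficient condition for signing every distortion at every type under mild priorities. I am not aware of an earlier characterization of this kind, or of an analogue of Theorem 3. Yang (2021) and Tokarski (2025) study how dependence determines the value of other screening instruments.

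The link between affiliation and monotonicity is borrowed from probability. Reversible dynamics with a log-supermodular invariant density preserve monotone functions (Holley, 1974; Herbst and Pitt, 1991; Helffer and Sjöstrand, 1994). Lemma 1 is a nonlinear version with an obstacle, proved by doubling variables as in Crandall, Ishii, and Lions (1992). Lemma 2 adapts standard regularity arguments for obstacle problems (Caffarelli, 1998).

### 1.2 Organization

Section 2 presents the model. Section 3 treats mild priorities, and Section 4 treats strong ones. Section 5 concludes. All proofs are in Appendix A.

## 2 Framework

### 2.1 Setup

There are $n\ge2$ goods. A consumer's type $\theta$ lies in a box $\Theta=\prod_i[\theta_i^-,\theta_i^+]\subset\mathbb R^n_{++}$. Its distribution $F$ has a positive density $f\in C^2(\Theta)$. A consumer who receives $q\in\prod_i[0,A_i]$ and pays $t$ obtains
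$$\sum_i\theta_iv_i(q_i)-t .$$
Each $v_i:[0,A_i]\to\mathbb R_+$ is smooth, with $v_i'>0>v_i''$. Good $i$ is sold competitively at its marginal cost $c_i>0$. Laissez-faire demand $q_i^{\rm LF}(\theta_i)$ is assumed interior, and $U^{\rm LF}$ denotes laissez-faire utility. I call $(v_i,c_i,A_i)_{i\le n}$ a *market*.

A function on $\Theta$ is *nondecreasing* if it is so in each coordinate. The distribution is *affiliated* if
$$f(\theta\vee\theta')f(\theta\wedge\theta')\ge f(\theta)f(\theta')\qquad\text{for all }\theta,\theta'.$$
Equivalently, $\partial_i\partial_j\log f\ge0$ for all $i\ne j$ (Milgrom and Weber, 1982). Independent tastes are affiliated.

### 2.2 Social Planner's Problem

The planner has continuous welfare weights $\omega:\Theta\to\mathbb R_+$ and a cost of funds $\alpha>0$. She chooses total consumption $q(\theta)$ and total payment $t(\theta)$ to maximize
$$\int_\Theta\big[\omega U+\alpha\,(t-c\cdot q)\big]\,dF,\qquad U(\theta)=\sum_i\theta_iv_i(q_i(\theta))-t(\theta).$$
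The mechanism must be incentive compatible. It must also satisfy participation, $U\ge U^{\rm LF}$, and give no cash, $t\ge0$. If topping up is allowed, it must further satisfy
$$q_i(\theta)\ge q_i^{\rm LF}(\theta_i)\qquad\text{for all }i\text{ and }\theta.\tag{TU}$$
Appendix A.1 checks that (TU) also deters a consumer from misreporting and then topping up.

Let $G$ and $G_{\rm TU}$ be the maximal gains over laissez-faire without and with topping up. Topping up is *harmless* if $G_{\rm TU}=G$ and *costly* if $G_{\rm TU}<G$. Optimal allocations are essentially unique, so topping up is harmless exactly when the two optimal allocations coincide.

## 3 Optimal Redistribution: Mild Priorities

### 3.1 When Is Topping Up Harmless?

Call $\omega$ *$\varepsilon$-mild* if $\mathbf E[\omega]\le\alpha$ and $\omega/\alpha$ has Lipschitz constant at most $\varepsilon$. The first condition holds whenever the planner could spend her funds on a universal cash grant instead.

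**Theorem 1.**

*(i) Suppose $F$ is affiliated. For every market there is $\varepsilon>0$, depending on $F$ and the market, such that topping up is harmless for every nondecreasing $\varepsilon$-mild $\omega$.*

*(ii) Suppose $F$ is not affiliated. There are a market and a smooth nondecreasing $g$ with $\mathbf E[g]<0$ such that topping up is costly for $\omega=\alpha(1+\varepsilon g)$ and all sufficiently small $\varepsilon>0$.*

The following heuristic explains the role of affiliation. Let $s_i=v_i(q_i)-v_i(q_i^{\rm LF})$ be the distortion of good $i$. Linearize the planner's first-order condition where participation is slack, and differentiate it in $\theta_i$. The result is an elliptic equation for $s_i$ whose source is
$$\frac{\partial_i\omega}{\alpha}+\sum_{j\ne i}a_j\,s_j\,\partial_i\partial_j\log f ,$$
with coefficients $a_j>0$ determined by the market. The first term is the direct motive to subsidize good $i$. The second is a spillover from the subsidies on other goods. Under affiliation all spillovers are nonnegative. If affiliation fails, a subsidy on one good creates a local motive to tax another, and part (ii) finds a market in which that motive prevails.

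### 3.2 Discussion

Theorem 1 also identifies which bans are needed when priority rises with some tastes and falls with others.

**Corollary 1.** *Let $T$ be a set of goods. Suppose that reversing the sign of each $\theta_i$ with $i\notin T$ makes $F$ affiliated and $\omega$ nondecreasing. For every market there is $\varepsilon>0$ such that, for every such $\varepsilon$-mild $\omega$, the optimum without topping up satisfies $q_i\ge q_i^{\rm LF}$ for $i\in T$ and $q_i\le q_i^{\rm LF}$ for $i\notin T$.*

Under these conditions, the planner can permit topping up of the goods in $T$ at no cost.

When affiliation fails, the share of the gains that survives can be arbitrarily small.

**Proposition 1.** *Let $n=2$, and suppose $\mathbf E[\theta_1\mid\theta_2]$ is strictly decreasing. For every $\delta>0$ there is a market in which $G>0$ and $G_{\rm TU}\le\delta G$, for $\omega=\alpha[1+\varepsilon(\theta_1-\mathbf E\theta_1)]$ and all sufficiently small $\varepsilon>0$.*

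The hypothesis holds for $f\propto e^{-\gamma\theta_1\theta_2}$ with any $\gamma>0$, however small. The logic is that of Diamond's (1975) many-person Ramsey rule. The planner cares about taste for good 1, but in the constructed market it is much cheaper to screen by taxing good 2 and paying a rebate. Topping up lets consumers keep the rebate and avoid the tax.

## 4 Optimal Redistribution: Strong Priorities

### 4.1 When Does Affiliation Remain Sufficient?

Call a mechanism *regular* if, for some $\delta>0$, the function $U-\delta|\theta|^2/2$ is convex, $t\ge\delta$, and $\delta\le q_i\le A_i-\delta$ for all $i$. These conditions exclude bunching, free options, and corner solutions. Participation constraints may bind on any set.

**Theorem 2.** *Suppose $F$ is affiliated and $\omega$ is nondecreasing. If an optimal mechanism without topping up is regular, then topping up is harmless.*

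With one good, regularity is unnecessary. The next result shows that with several goods no assumption on $F$ can replace it.

**Theorem 3.** *For every $n\ge2$, every $F$, and every $\alpha$, there are a market and a smooth, strictly increasing $\omega$, with $0<\omega<3\alpha$ and $\mathbf E[\omega]<\alpha$, such that topping up is costly.*

### 4.2 Discussion

The proof of Theorem 3 starts from an explicit example with independent uniform tastes. Priority rises steeply enough in $\theta_2$ that consumers with high $\theta_2$ are pooled in good 2. Priority also rises slightly in $\theta_1$, and it does so mainly at the lower end of the pool. The planner would therefore like a subsidy on good 1 that is large at the lower end and fades at the upper end.

Incentive compatibility makes utility affine along a pool. To first order, the distortion of good 1 must then vary linearly with $\theta_2$. The best linear compromise overshoots and turns negative at the upper end. The consumers with the strongest taste for good 2 are thus held below their market consumption of good 1, which topping up would undo. The rest of the proof places this example in the top corner of an arbitrary distribution.

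## 5 Concluding Remarks

With one good, the relation between priority and demand is enough to show that a ban on topping up is worthless. With several goods, the dependence among tastes and the presence of bunching also matter. Affiliation is exactly the condition needed for mild priorities, and no distributional condition suffices for all priorities and markets.

Two limits should be noted. The converse results choose the market, so they do not say that topping up is costly in a given one. Also, Theorem 1 assumes $\mathbf E[\omega]\le\alpha$. When $\mathbf E[\omega]>\alpha$, the no-cash constraint binds, and I do not know whether affiliation suffices for slowly varying priorities.

## References

Armstrong, M. (1996). Multiproduct nonlinear pricing. *Econometrica* 64, 51–75.

Blomquist, S., and V. Christiansen (1998). Topping up or opting out? The optimal design of public provision schemes. *International Economic Review* 39, 399–411.

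Boerma, J., A. Tsyvinski, and A. Zimin (2022). Bunching and taxing multidimensional skills. arXiv:2204.13481.

Caffarelli, L. (1998). The obstacle problem revisited. *Journal of Fourier Analysis and Applications* 4, 383–402.

Crandall, M., H. Ishii, and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS* 27, 1–67.

Diamond, P. (1975). A many-person Ramsey tax rule. *Journal of Public Economics* 4, 335–342.

Gilbarg, D., and N. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.

Golosov, M., and I. Krasikov (2023). The optimal taxation of couples. NBER Working Paper 31140.

Helffer, B., and J. Sjöstrand (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics* 74, 349–409.

Herbst, I., and L. Pitt (1991). Diffusion equation techniques in stochastic monotonicity and positive correlations. *Probability Theory and Related Fields* 87, 275–312.

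Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36, 227–231.

Kang, Z. Y., and M. Watt (2024). Optimal in-kind redistribution. arXiv:2409.06112.

Kang, Z. Y., and M. Watt (2026). Topping up and optimal redistribution. arXiv:2606.28919.

Kleven, H., C. Kreiner, and E. Saez (2007). The optimal income taxation of couples as a multi-dimensional screening problem. CESifo Working Paper 2092.

Milgrom, P., and R. Weber (1982). A theory of auctions and competitive bidding. *Econometrica* 50, 1089–1122.

Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 341–346.

Nichols, A., and R. Zeckhauser (1982). Targeting transfers through restrictions on recipients. *American Economic Review* 72, 372–377.

Rochet, J.-C., and P. Choné (1998). Ironing, sweeping, and multidimensional screening. *Econometrica* 66, 783–826.

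Tokarski, F. (2025). Screening with tolls and damages. arXiv:2508.04456.

Yang, F. (2021). Costly multidimensional screening. arXiv:2109.00487.

## Appendix A: Proofs of Main Results

### A.1 Preliminary Analysis

Normalize $\alpha=1$ and put $g=\omega-1$ unless $g$ is defined otherwise. The letters $C$ and $\lambda$ denote positive constants that may change from line to line.

Let $\nu_i=v_i\circ q_i^{\rm LF}$, $\sigma_i=\nu_i'>0$, and $\Psi_i=v_i^{-1}$. Extend $\Psi_i$ smoothly to $\mathbb R$ so that $\Psi_i''$ is positive everywhere and constant near each of $\pm\infty$. Define the deadweight loss
$$K_i(\theta_i,p)=c_i\big[\Psi_i(\nu_i(\theta_i)+p)-\Psi_i(\nu_i(\theta_i))\big]-\theta_ip=\int_0^p(p-u)\,\kappa_i(\theta_i,u)\,du,$$
where $\kappa_i(\theta_i,u)=c_i\Psi_i''(\nu_i(\theta_i)+u)$. Then $\lambda\le\kappa_i\le C$, the derivatives of $\kappa_i$ are bounded, and $\kappa_i(\theta_i,0)=1/\sigma_i(\theta_i)$. Write $P_i=\partial_pK_i$.

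Describe a mechanism by its rent $R=U-U^{\rm LF}$. Incentive compatibility holds if and only if $U$ is convex with subgradient $(v_i(q_i))_i$. Feasible mechanisms therefore correspond to Lipschitz functions $R$ such that $U^{\rm LF}+R$ is convex and, almost everywhere,
$$R\ge0,\qquad \nu_i+\partial_iR\in[v_i(0),v_i(A_i)],\qquad t=c\cdot q^{\rm LF}+\theta\cdot\nabla R-R\ge0 .$$
Call such $R$ *feasible*. Constraint (TU) says that $R$ is nondecreasing. The gain over laissez-faire is
$$W(R)=\int_\Theta\Big[gR-\sum_iK_i(\theta_i,\partial_iR)\Big]dF .$$

Feasible rents are uniformly bounded and uniformly Lipschitz, and uniform convergence of convex functions implies almost everywhere convergence of their gradients. Hence optima exist. Strict convexity of $K_i$ makes their gradients unique. Since $U^{\rm LF}$ is strongly convex and $q^{\rm LF}$ is interior, every $R\ge0$ of sufficiently small $W^{2,\infty}$ norm is feasible.

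To check double deviations under (TU), suppose $\theta$ reports $\theta'$ and tops up each good with $q_i(\theta')<q_i^{\rm LF}(\theta_i)$. For each such good, lower $\theta_i$ to the taste whose laissez-faire demand is $q_i(\theta')$. By (TU), this taste is at least $\theta_i'$. Call the resulting type $\theta''\le\theta$. The deviation gives $\theta$ the same gain over laissez-faire as reporting $\theta'$ gives $\theta''$. That gain is at most $R(\theta'')\le R(\theta)$.

**Claim 1.** *Any smooth positive functions $\sigma_i$ on $[\theta_i^-/2,\theta_i^++1]$ arise from a market, in which $P_i(\theta_i,p)=\nu_i^{-1}(\nu_i(\theta_i)+p)-\theta_i$ for feasible $p$.*

*Proof.* Put $c_i=1$, $\nu_i(\theta_i)=\int_{\theta_i^-/2}^{\theta_i}\sigma_i(u)\,du$, and $q_i^{\rm LF}(\theta_i)=\int_{\theta_i^-/2}^{\theta_i}u\,\sigma_i(u)\,du$. Let $A_i=q_i^{\rm LF}(\theta_i^++1)$, and define $v_i$ by $v_i\circ q_i^{\rm LF}=\nu_i$. Then $v_i'(q_i^{\rm LF}(\theta_i))=1/\theta_i$, which gives the claim. ∎

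The *relaxed problem* is to maximize $W$ over all nonnegative $R\in H^1(\Theta)$. Its *symmetrized* version replaces $K_i(\theta_i,p)$ by $K_i(\theta_i,|p|)$.

**Lemma 1.** *If $F$ is affiliated and $g$ is continuous and nondecreasing, then every solution of the relaxed problem, symmetrized or not, is nondecreasing.*

*Proof.* **Step 1: a discrete problem.** Divide each side of $\Theta$ into $N$ equal parts of length $h_i$, and let $e_i$ be the grid step in direction $i$. For $r$ defined on the grid, put $D_ir(x)=[r(x+e_i)-r(x)]/h_i$. Fix $\delta>0$, and let $r\ge0$ maximize
$$W_N(r)=h_1\cdots h_n\sum_xf(x)\Big[g(x)r(x)-\tfrac\delta2r(x)^2-\sum_iK_i(x_i,D_ir(x))\Big].$$
Terms involving points off the grid are omitted throughout. The first-order conditions say that
$$M(x):=g(x)-\delta r(x)+\sum_i\frac{T_i(x)}{h_i}\le0,$$
with equality where $r(x)>0$. Here
$$T_i(x)=P_i(x_i,D_ir(x))-\frac{f(x-e_i)}{f(x)}\,P_i(x_i-h_i,D_ir(x-e_i)).$$
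At a maximum point of $r$ every $T_i\le0$. Hence $r\le\|g\|_\infty/\delta$.

Suppose $r$ is not nondecreasing. Choose $x\le y$ to maximize $r(x)-r(y)$, and let $m>0$ be the maximum. I claim that $T_i(x)\le T_i(y)$ for each $i$.

If $x_i<y_i$, the pairs $(x\pm e_i,y)$ and $(x,y\pm e_i)$ are ordered. Maximality gives $r(x\pm e_i)\le r(x)$ and $r(y\pm e_i)\ge r(y)$. Thus $T_i(x)\le0\le T_i(y)$.

If $x_i=y_i$, compare with the ordered pairs $(x+e_i,y+e_i)$, $(x-e_i,y-e_i)$, and $(x-e_i,y)$. This gives
$$D_ir(x)\le D_ir(y),\qquad D_ir(x-e_i)\ge D_ir(y-e_i),\qquad D_ir(x-e_i)\ge0 .$$
Affiliation gives $f(x-e_i)/f(x)\ge f(y-e_i)/f(y)$. Since $P_i$ is increasing in $p$ and vanishes at $p=0$, these four inequalities imply $T_i(x)\le T_i(y)$.

As $r(x)>0$ and $g(x)\le g(y)$, we obtain $0=M(x)\le M(y)-\delta m<0$, a contradiction. So $r$ is nondecreasing.

**Step 2: passage to the limit.** Let $R_N$ be the piecewise multilinear interpolant of $r$. It is nonnegative and nondecreasing. On each cell, $\partial_iR_N$ is a convex combination of the values of $D_ir$ on the $2^{n-1}$ edges in direction $i$, and each weight averages $2^{1-n}$ over the cell. Each edge belongs to at most $2^{n-1}$ cells. Moreover, $fK_i$ changes by a factor $1+O(1/N)$ across a cell, uniformly in $p$. By Jensen's inequality, the deadweight loss of $R_N$ is at most $1+O(1/N)$ times the discrete loss.

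The discrete loss is bounded in $N$, since $W_N(r)\ge0$ and $r$ is bounded. The linear terms differ by $o(1)$, since $gf$ is uniformly continuous. Thus, for every smooth $\varphi\ge0$,
$$W(R_N)\ge W_N(r)-o(1)\ge W_N(\varphi)-o(1)=W(\varphi)-\tfrac\delta2\mathbf E[\varphi^2]-o(1).$$
Smooth nonnegative functions are dense in the nonnegative cone of $H^1$, and $\delta$ is arbitrary. Hence nondecreasing functions approach the relaxed value. If $R^*$ attains that value, strong concavity gives $W(R^*)-W(R)\ge\lambda\|\nabla(R-R^*)\|_2^2$ for all $R\ge0$. Therefore $\nabla R^*\ge0$. ∎

**Lemma 2.** *Suppose $\mathbf E[g]\le0$ and $\|g\|_\infty+\operatorname{Lip}(g)\le\varepsilon\le1$. Then the symmetrized relaxed problem has a solution with $\|R\|_{W^{2,\infty}}\le C\varepsilon$, where $C$ depends only on $F$ and the market.*

*Proof.* I use three results from Gilbarg and Trudinger (2001). In each, the coefficients are bounded and uniformly elliptic.

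- **(E1)** If $\operatorname{div}(a\nabla u)=\operatorname{div}b$ on a torus and $q>n$, then $\|u\|_{C^\gamma}\le C(\|u\|_2+\|b\|_q)$ for some $\gamma\in(0,1)$ (Theorem 8.24).
- **(E2)** If $u\ge0$ and $\operatorname{div}(a\nabla u)=h$ in a ball $B_{4d}$, then $\sup_{B_d}u\le C(\inf_{B_d}u+d^2\|h\|_\infty)$ (Theorems 8.17 and 8.18).
- **(E3)** If $u\in H^2(B_d)$ solves $\sum_ia_i\partial_{ii}u=h$ with $a_i,h\in C^\gamma$ and $d$ bounded, then $u$ is $C^2$, and $|D^2u|\le C(d^{-2}\sup|u|+\|h\|_{C^\gamma})$ at the center (Theorems 9.19 and 6.2).

It suffices to treat $\mathbf E[g]<0$. The estimate is uniform, so the case $\mathbf E[g]=0$ follows by applying it to $g-\delta$ and letting $\delta\downarrow0$. In this proof $K_i$, $P_i$, and $\kappa_i$ denote the symmetrized functions.

By Poincaré's inequality,
$$W(R)\le\mathbf E[g]\,\mathbf E[R]+C\varepsilon\|\nabla R\|_2-\lambda\|\nabla R\|_2^2 .$$
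So a solution $R$ exists, $\|\nabla R\|_2\le C\varepsilon$, and $\operatorname{ess\,inf}R=0$.

**Step 1: the equation.** Reflect $R$ and all coefficients evenly across the faces of $\Theta$, obtaining functions on a torus made of $2^n$ copies of $\Theta$. The coefficients remain Lipschitz. Because each $K_i$ is even in $p$, the reflected $R$ solves the reflected problem. With $Y_i=fP_i(\theta_i,\partial_iR)$, this means
$$\int Y\cdot\nabla(S-R)\ge\int fg\,(S-R)\qquad\text{for all nonnegative }S\in H^1 .\tag{1}$$
Let a subscript $z$ denote translation by $z$. Use $S=R_z$ in (1), use $S=R$ in its translate, and add:
$$\int(Y_z-Y)\cdot\nabla(R_z-R)\le\int\big((fg)_z-fg\big)(R_z-R)\le C|z|^2 .$$
The left side is at least $\lambda\|\nabla(R_z-R)\|_2^2-C|z|\,\|\nabla(R_z-R)\|_2$. Hence $R\in H^2$ and $Y\in H^1$.

Taking $S=(1\pm s\eta)R$ with $\eta$ smooth and $s$ small shows that $-\operatorname{div}Y=fg$ almost everywhere on $\{R>0\}$. Almost everywhere on $\{R=0\}$ we have $Y=0$, and hence $\operatorname{div}Y=0$. Thus
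$$-\operatorname{div}Y=fg\,\mathbf 1_{\{R>0\}} .\tag{2}$$

**Step 2: the gradient.** Differentiating (2) shows that $u=\partial_kR$ solves $\operatorname{div}(a\nabla u)=\operatorname{div}b$, with $a=\operatorname{diag}(f\kappa_i)$ and $|b|\le C(|\nabla R|+\varepsilon)$. For $q\ge2$, test this equation with truncations of $|u|^{q-2}u$ and apply Sobolev's inequality to $|u|^{q/2}$. The result is
$$\|u\|_{qn/(n-1)}\le C(\|u\|_q+\|b\|_q).$$
Finitely many iterations give $\|\nabla R\|_q\le C\varepsilon$ for some $q>n$. By (E1), $\|\nabla R\|_{C^\gamma}\le C\varepsilon$. Since $\min R=0$, also $\|R\|_\infty\le C\varepsilon$.

**Step 3: the Hessian.** On $\{R>0\}$, equation (2) reads
$$\sum_i\kappa_i(\theta_i,\partial_iR)\,\partial_{ii}R=h,\qquad h=-g-\sum_i\big[\partial_{\theta_i}P_i+P_i\,\partial_i\log f\big].$$
The coefficients are bounded in $C^\gamma$. On $\Theta$ we have $\|h\|_{C^\gamma}\le C\varepsilon$, because $P_i$ vanishes at $p=0$. The same bound holds on the torus because $h$ is even under the reflections.

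Regard $R$ as a periodic function on $\mathbb R^n$. Take $\theta$ with $R(\theta)>0$, and let $d$ be its distance to $\{R=0\}$, which is bounded. Equation (2) is also a linear equation for $R$ with coefficients $fP_i/\partial_iR\in[\lambda,C]$. Applying (E2) around the nearest zero of $R$ gives $\sup_{B_d(\theta)}R\le C\varepsilon d^2$. By (E3), $|D^2R(\theta)|\le C\varepsilon$. Finally, $D^2R=0$ almost everywhere on $\{R=0\}$. ∎

### A.2 Proof of Theorem 1

**Part (i).** If $g\le0$ everywhere, $R=0$ is optimal in both problems. Otherwise $g$ vanishes somewhere, since $\mathbf E[g]\le0$, and so $\|g\|_\infty\le C\varepsilon$.

Let $R$ be given by Lemma 2. By Lemma 1, $\nabla R\ge0$. The symmetrized and original $P_i$ agree for $p\ge0$, so $R$ satisfies the first-order conditions of the original relaxed problem. By concavity, it solves that problem. For small $\varepsilon$, it is feasible. Being nondecreasing, it is optimal both with and without topping up. ∎

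**Part (ii).** After relabeling, $\partial_1\partial_n\log f<0$ at an interior point $(z^\circ,y^\circ)$, where I write $\theta=(z,y)$ with $y=\theta_n$. Let $B=\prod_{i<n}J_i$ be a cube of side $\ell$ centered at $z^\circ$. Put
$$m(y)=\int_Bf(z,y)\,dz,\qquad\mu(y)=\mathbf E[\theta_1\mid z\in B,\,y].$$
A Taylor expansion gives
$$\mu'(y^\circ)=\operatorname{Cov}(\theta_1,\partial_y\log f\mid z\in B,\,y^\circ)=\tfrac{\ell^2}{12}\,\partial_1\partial_n\log f(z^\circ,y^\circ)+o(\ell^2).$$
Fix $\ell$ so small that $\mu'(y^\circ)<0$. Fix $y_0\in(\theta_n^-,y^\circ)$. Choose a smooth increasing $g(y)$ that is positive for $y\ge y_0$ and satisfies $\int g(y)f(z,y)\,dy<0$ for every $z$.

For smooth positive functions $a_i(\theta_i)$, define
$$\mathcal E(\varphi,\eta)=\int\sum_ia_i\,\partial_i\varphi\,\partial_i\eta\,dF,\qquad Q(\varphi)=\int g\varphi\,dF-\tfrac12\mathcal E(\varphi,\varphi).$$
Since $\mathbf E[g]<0$, $Q$ has a unique maximizer $\varphi_a$ among nonnegative $H^1$ functions.

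**Step 1: it suffices to find $a$ such that $\varphi_a$ is not nondecreasing.** Take the market with $\sigma_i=1/a_i$ from Claim 1, and let $\omega=1+\varepsilon g$. Suppose topping up is harmless along a sequence $\varepsilon\to0$. Then there are nondecreasing rents $R_\varepsilon$ that are optimal without topping up. Since $W(R_\varepsilon)\ge0$, the functions $R_\varepsilon/\varepsilon$ are bounded in $H^1$. Let $\varphi$ be a weak limit point. It is nonnegative and nondecreasing.

For smooth $\eta\ge0$, the rent $\varepsilon\eta$ is eventually feasible. Optimality and concavity give
$$0\le W(R_\varepsilon)-W(\varepsilon\eta)\le\int\Big[\varepsilon g\,(R_\varepsilon-\varepsilon\eta)-\sum_iP_i(\theta_i,\varepsilon\partial_i\eta)\,\partial_i(R_\varepsilon-\varepsilon\eta)\Big]dF .$$
Dividing by $\varepsilon^2$ and passing to the limit yields $Q'(\eta)[\varphi-\eta]\ge0$. By density, this holds for all nonnegative $\eta\in H^1$. Following Minty (1962), put $\eta=\varphi+s(S-\varphi)$ with $S\ge0$ and let $s\downarrow0$. Then $Q'(\varphi)[S-\varphi]\le0$, so $\varphi=\varphi_a$. Thus $\varphi_a$ is nondecreasing.

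**Step 2: an Euler equation.** If $\eta$ is Lipschitz and vanishes for $y\le y_0$, then
$$\mathcal E(\varphi_a,\eta)=\int g\eta\,dF .\tag{3}$$
It suffices to treat $\eta\ge0$. Comparing $\varphi_a$ with $\varphi_a+s\eta$ gives "$\ge$". The first-order condition in the direction of $\varphi_a-\min(\varphi_a,s\eta)$ gives
$$s\int_{\{\varphi_a>s\eta\}}\sum_ia_i\,\partial_i\varphi_a\,\partial_i\eta\,dF\le\mathcal E\big(\varphi_a,\min(\varphi_a,s\eta)\big)\le\int g\min(\varphi_a,s\eta)\,dF\le s\int g\eta\,dF .$$
Divide by $s$ and let $s\downarrow0$. Since $\nabla\varphi_a=0$ almost everywhere on $\{\varphi_a=0\}$, this gives "$\le$".

**Step 3: isolating a cylinder.** Suppose that every $\varphi_a$ is nondecreasing. Put $a_n=1$. For $i<n$, let $a_i=N$ on $J_i$ and $a_i=N^{-2}$ at distance at least $1/N$ from $J_i$, with smooth positive values in between. Write $\varphi_N$ for the maximizer.

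Poincaré's inequality on each line in direction $y$, together with the choice of $g$, gives
$$\int g\varphi_N\,dF\le-\lambda\|\varphi_N\|_1+C\|\partial_y\varphi_N\|_2 .$$
As $Q(\varphi_N)\ge0$, both $\|\varphi_N\|_1$ and $\mathcal E(\varphi_N,\varphi_N)$ are bounded in $N$. On the cylinder $Z=B\times[\theta_n^-,\theta_n^+]$, a subsequence therefore converges weakly in $H^1$ to a function $r(y)$ of $y$ alone.

Let $\chi(z)=\prod_{i<n}\chi_i(z_i)$, where $\chi_i\in[0,1]$ equals $1$ within distance $1/N$ of $J_i$, vanishes beyond distance $2/N$, and has slope at most $N$ in absolute value. Then $\mathcal E(\chi,\chi)\le C/N$.

Let $\psi$ be $C^1$, nondecreasing in $z$, and zero for $y\le y_0$. Apply (3) to $\eta=\chi\psi$:
$$\int\chi\,(g\psi-\partial_y\varphi_N\,\partial_y\psi)\,dF=\sum_{i<n}\int a_i\,\partial_i\varphi_N\,(\chi\,\partial_i\psi+\psi\,\partial_i\chi)\,dF\ge-CN^{-1/2}.$$
The inequality uses $\partial_i\varphi_N\ge0$ for the first term and Cauchy–Schwarz for the second. Since $\chi\to\mathbf 1_Z$ in $L^2$, the limit is
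$$\int_Z(g\psi-r'\,\partial_y\psi)\,dF\ge0 .\tag{4}$$
Taking $\psi=\pm\zeta(y)$ in (4) shows that $r'(y)m(y)=\int_y^{\theta_n^+}gm>0$ for almost every $y>y_0$.

Now take $\psi=\zeta(y)(\theta_1-\mu(y))$, where $\zeta\ge0$ is a nonzero bump supported where $y>y_0$ and $\mu'<0$. The terms containing $\theta_1-\mu(y)$ integrate to zero. So (4) becomes $\int r'\zeta\mu'm\,dy\ge0$. But this integral is negative, a contradiction. ∎

### A.3 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Reversing coordinate $i$ replaces $K_i(\theta_i,p)$ by $K_i(-\theta_i,-p)$. This preserves every property used in Lemmas 1 and 2. The proof of Theorem 1(i) then yields a feasible solution of the relaxed problem that is nondecreasing in the reversed coordinates. ∎

*Proposition 1.* Use Claim 1 with $\sigma_1=1$ and $\sigma_2=N$. For feasible $p$, $K_1=p^2/2$ and $K_2=p^2/(2N)$. Let $\beta=-\operatorname{Cov}(\theta_1,\theta_2)>0$. The rent $R=\varepsilon N\beta(\theta_2^+-\theta_2)$ is feasible for small $\varepsilon$, and it gives $G\ge\varepsilon^2N\beta^2/2$.

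If $R$ is nondecreasing, so is its Lebesgue average $\bar R(\theta_2)$ over $\theta_1$. Since $\mathbf E[\theta_1\mid\theta_2]$ is decreasing, $\operatorname{Cov}(\theta_1,\bar R)\le0$. Also $\|R-\bar R\|_2\le C\|\partial_1R\|_2$. Therefore
$$W(R)\le C\varepsilon\|\partial_1R\|_2-\lambda\|\partial_1R\|_2^2\le C\varepsilon^2,$$
with constants independent of $N$. Taking $N$ large completes the proof. ∎

### A.4 Proof of Theorem 2

Let $R^*$ be a regular optimum, and let $\varphi\ge0$ be smooth. By regularity, $(1-s)R^*+s\varphi$ is feasible for small $s>0$. Optimality and concavity imply $W(\varphi)\le W(R^*)$. By density, $R^*$ solves the relaxed problem. Lemma 1 shows that it is nondecreasing, so it satisfies (TU). ∎

### A.5 Proof of Theorem 3

**Step 1: an example on a box.** Let $L=1+\sqrt2$ and $D=[0,\pi/6]\times[-L,1]\times[0,1]^{n-2}$, with points $\xi=(x,y,\dots)$. Let $\mathcal C$ be the set of Lipschitz $\rho$ on $D$ such that $\rho+|\xi|^2/2$ is convex. Let $\mathcal C_+=\{\rho\in\mathcal C:\rho_x\ge0\}$. For a weight function $w$, put
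$$Q(\rho)=\int_D\big[(w-1)\rho-\tfrac12|\nabla\rho|^2\big]d\xi .$$
I construct a continuous nondecreasing $w$, with values in $(0,3)$ and mean $1$, such that
$$\sup_{\mathcal C}Q>\sup_{\mathcal C_+}Q .\tag{5}$$

Let $w_0(y)=2$ for $y\ge0$ and $w_0(y)=2/(1-y)^2$ for $y\le0$. Its mean is $1$. Choose $\rho_0(y)$ with $\rho_0'(y)=\int_y^1(w_0-1)$. Then
$$\int_D\big[(w_0-1)\eta-\nabla\rho_0\cdot\nabla\eta\big]=0$$
for every Lipschitz $\eta$. Also $1+\rho_0''=2-w_0\ge0$, with equality for $y\ge0$.

Define continuous functions $a(y)$ and $b(y)$ by
$$a=7y,\quad b=17-18y\quad(y\ge0);\qquad a'=7(1+y)_+^2,\quad b'=-18(1+4y)_+^2\quad(y\le0).$$
Put
$$\varphi=a-\tfrac1{36}\,b\cos6x,\qquad M=y_+^2(1-y)\big[7+(2-\tfrac32y)\cos6x\big],\qquad h=-\Delta\varphi-M_{yy}.$$
Direct computation gives
$$h=\begin{cases}42y-14-3(1-y)(7-6y)\cos6x,&y\ge0,\\[2pt]-14(1+y)_+-\big[b+4(1+4y)_+\big]\cos6x,&y\le0.\end{cases}$$
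Thus $h$ is Lipschitz, $h_x\ge0$ everywhere, and $h_y\ge3$ for $y>0$.

The normal derivative of $\varphi$ vanishes on every face except $y=1$, where $\varphi_y=7+\frac12\cos6x=-M_y$. Integration by parts gives, for every Lipschitz $\eta$,
$$\int_D(h\eta-\nabla\varphi\cdot\nabla\eta)=\int_DM_y\,\eta_y .\tag{6}$$
In particular, $h$ has mean zero. Since $M\ge0$ and $M$ vanishes for $y\le0$ and at $y=1$, the right side of (6) is nonpositive whenever $\eta$ is convex in $y$ on $[0,1]$.

Let $w=w_0+\varepsilon h$. For small $\varepsilon$ it has the required properties, because $w_0'$ is bounded away from zero for $y<0$. Let $\hat\rho=\rho_0+\varepsilon\varphi$. By (6), for every Lipschitz $\rho$,
$$Q(\rho)=Q(\hat\rho)+\varepsilon\int_DM_y\,(\rho-\hat\rho)_y-\tfrac12\|\nabla(\rho-\hat\rho)\|_2^2 .\tag{7}$$

The function $\hat\rho+y^2/2$ is affine in $y$ on $[0,1]$. So the middle term in (7) is nonpositive for $\rho\in\mathcal C$. Moreover, $\hat\rho_x=\frac\varepsilon6\,b\sin6x$ is negative for $y>17/18$ and $0<x<\pi/6$. Hence
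$$\sup_{\mathcal C_+}Q\le Q(\hat\rho)-\lambda\varepsilon^2 .$$

On the other hand, $\rho=\hat\rho+9\varepsilon^2y^2$ belongs to $\mathcal C$ for small $\varepsilon$. Indeed, $\varphi_{yy}=0$ for $y>0$, and $\varphi_{yy}=14(1+y)_++4(1+4y)_+\cos6x\ge0$ for $y<0$. Also $|\varphi_{xy}|\le3$. So the $(x,y)$ block of the Hessian of $\rho+|\xi|^2/2$ has diagonal entries at least $\frac12$ and $18\varepsilon^2$, and off-diagonal entries at most $3\varepsilon$ in absolute value. It is positive semidefinite. By (7), $Q(\rho)\ge Q(\hat\rho)-C\varepsilon^3$. This proves (5) for small $\varepsilon$, which I now fix.

Take $\rho\in\mathcal C$ with $Q(\rho)>\sup_{\mathcal C_+}Q$. Extend $\rho+|\xi|^2/2$ to a convex function on $\mathbb R^n$ and mollify it. Then multiply the resulting $\rho$ by a number slightly below $1$ and add a constant. This yields a smooth $\rho$, positive within distance $1$ of $D$, with $D^2\rho\ge-(1-\lambda_0)I$ for some $\lambda_0>0$, and with
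$$\Gamma:=Q(\rho)-\sup_{\mathcal C_+}Q>0 .$$

**Step 2: placing the example in $\Theta$.** Let $\xi^-$ and $\xi^+$ be the bottom and top corners of $D$. For small $s>0$, identify $\xi$ with $\theta=\theta^++s(\xi-\xi^+)$. Then $D$ corresponds to a box $\Theta_s=\prod_i[\theta_i^s,\theta_i^+]$.

Put $\omega=w(\xi)-\tau_s$ on $\Theta_s$ and $\omega=0$ elsewhere, where $\tau_s$ makes $\mathbf E[\omega\mid\Theta_s]=1$. As $s\to0$, we have $\tau_s\to0$, and $f_s:=f/f(\theta^+)\to1$ uniformly on $\Theta_s$. For small $s$, $\omega$ is nondecreasing, takes values in $[0,3)$, and has mean below $1$. Define
$$Q_s(\eta)=\int_D\big[(w-\tau_s-1)\eta-\tfrac12|\nabla\eta|^2\big]f_s\,d\xi .$$
Both $Q$ and $Q_s$ are unchanged by adding constants to $\eta$. By Poincaré's inequality,
$$|Q_s(\eta)-Q(\eta)|\le o(1)\,(1+\|\nabla\eta\|_2^2),\qquad Q(\eta)\le C-\tfrac14\|\nabla\eta\|_2^2 .$$
Thus, for small $s$,
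$$Q_s(\rho)\ge\sup_{\mathcal C_+}Q_s+\Gamma/2 .\tag{8}$$

Use Claim 1 with $\sigma_i=1$ for $\theta_i\ge\theta_i^s$, and $\sigma_i=1+Ne^{-1/(\theta_i^s-\theta_i)}$ for $\theta_i<\theta_i^s$. For feasible $p$, this market has three properties:

- $K_i\le p^2/2$ everywhere;
- $K_i=p^2/2$ if $\theta_i\ge\theta_i^s$ and $p\ge0$;
- $K_i(\theta_i,p)\to0$ as $N\to\infty$ if $\theta_i<\theta_i^s$.

Write $V_s=s^{n+2}f(\theta^+)$. If $R$ is feasible with topping up, then $R/s^2$, as a function of $\xi\in D$, belongs to $\mathcal C_+$. Types outside $\Theta_s$ contribute nonpositively to $W$. Hence
$$G_{\rm TU}\le V_s\sup_{\mathcal C_+}Q_s .\tag{9}$$

**Step 3: a better mechanism without topping up.** For small $\delta>0$, let $\chi=\prod_i\chi_i(\xi_i)$. Here $\chi_i\in[0,1]$ is smooth, equals $1$ for $\xi_i\ge\xi_i^--\delta$, and vanishes for $\xi_i\le\xi_i^--2\delta$. Put $R(\theta)=s^2\chi(\xi)\rho(\xi)\ge0$.

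For fixed $\delta$, we have $|R|+|\nabla R|=O(s)$. Since $\sigma_i\ge1$, laissez-faire satisfies the quantity and no-cash constraints with slack bounded below independently of $s$ and $N$. So $R$ satisfies them for small $s$.

The Hessian of $U^{\rm LF}+R$ is $\operatorname{diag}(\sigma_i)+D^2(\chi\rho)$. At a given point, let $E=\{i:\xi_i<\xi_i^--\delta\}$. The block of the Hessian on the coordinates outside $E$ is $\operatorname{diag}(\sigma_i)+\chi D^2\rho\ge\lambda_0I$. For $i\in E$, $\sigma_i\to\infty$ uniformly as $N\to\infty$, while $D^2(\chi\rho)$ is bounded. Thus the Hessian is positive definite for large $N$, and $R$ is feasible.

The box $\Theta_s$ contributes at least $V_sQ_s(\rho)$ to $W(R)$. The rest of the support of $R$ has volume $O(\delta)$ in the variable $\xi$. There, $\chi\rho$ is bounded independently of $\delta$, and so is $\partial_i(\chi\rho)$ at points with $\xi_i\ge\xi_i^-$. At points with $\xi_i<\xi_i^-$, the loss $K_i$ vanishes as $N\to\infty$. By dominated convergence,
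$$\liminf_{N\to\infty}G\ge V_s\big[Q_s(\rho)-C\delta\big],$$
with $C$ independent of $s$ and $\delta$. Choose $\delta$ with $C\delta<\Gamma/2$, then $s$ small, and then $N$ large. By (8) and (9), $G>G_{\rm TU}$.

Finally, fix this market. Feasible rents are uniformly bounded and the feasible sets do not depend on $\omega$. So $G$ and $G_{\rm TU}$ are continuous in $\omega\in L^1$. Extend $\omega$ monotonically beyond $\Theta$, mollify it, and add a small positive multiple of $\sum_i\theta_i$. The resulting weight is smooth and strictly increasing, lies in $(0,3)$, has mean below $1$, and preserves $G>G_{\rm TU}$. ∎
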